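# The Exponential Cost of Approximate Subgradients Based on Fixed Difference Stencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite differences supply bundle methods with ε-subgradients when the smooth constituents of the objective can be evaluated separately. We ask what they achieve when only the objective itself can be evaluated. The objective is the sum of an $L$-Lipschitz convex function on $\mathbb R^n$, $n\ge2$, and a known quadratic of modulus $\mu$. The $N$ evaluation points are fixed in advance, and the exact values may be processed by any deterministic rule. The error $\varepsilon=L^2/(2\mu)$ is available without evaluations. We show that reducing it by a fixed factor in the worst case takes $\exp(\Theta(n))$ points. For $N\ge n^2$ the optimal reduction factor lies between $c(\ln n)^{-C}N^{-C/n}$ and $N^{-c/n}$, with absolute constants $c,C>0$. In the plane it is $N^{-4}$ up to a factor $O(\ln^2N)$.

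**Keywords:** approximate subgradient, convex programming, finite differences, nonsmooth optimization, worst-case error

## 1. Introduction

Most numerical methods for the problem

$$\text{minimize}\quad f(x)\quad\text{over}\quad x\in\mathbb R^n,\tag{1}$$

where $f$ is convex but may have kinks, expect the user to supply subgradients. Hintermüller [7] showed that a proximal bundle method can do with less. Suppose that a black box returns the exact value $f(x)$ and some element of

$$\partial_\varepsilon f(x)=\{g\in\mathbb R^n\mid f(z)\ge f(x)+g^T(z-x)-\varepsilon\ \text{ for all }z\in\mathbb R^n\}.$$

Then all cluster points of his method solve (1) up to $\varepsilon$, even if $\varepsilon$ is unknown. The guaranteed accuracy therefore depends on how the vectors $g$ are produced.

One source proposed in [7] is finite differences. Let $f=w\circ v$ be strongly convex with modulus $\mu$, where $w$ is convex and $v$ is smooth. A difference approximation of the Jacobian of $v$ with error $\kappa$, inserted into the chain rule, gives an $\varepsilon$-subgradient with $\varepsilon=O(\kappa^2/\mu)$. This requires access to the smooth constituents of $f$, as do derivative-free minimax methods such as [5].

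In this paper we ask whether one can difference $f$ itself. For $n=1$ a central difference suffices. There is some hope in higher dimensions too, since no particular vector has to be approximated: any convex combination of nearby subgradients will do.

Fix $x\in\mathbb R^n$ and $\mu,L>0$. Let $\mathcal F$ consist of the functions

$$f(z)=\varphi(z)+\frac\mu2\|z-x\|^2,\qquad \varphi:\mathbb R^n\to\mathbb R\ \text{ convex and $L$-Lipschitz},$$

where the norm is Euclidean. A *difference formula* consists of a *stencil* $X=\{x_1,\dots,x_N\}\subset\mathbb R^n$ and an arbitrary map $\Phi:\mathbb R^N\to\mathbb R^n$. The stencil may combine any number of step sizes. The *error* of the formula is the infimum of all $\varepsilon$ such that

$$\Phi(f(x_1),\dots,f(x_N))\in\partial_\varepsilon f(x)\quad\text{for all }f\in\mathcal F.$$

The formula $\Phi\equiv0$ has error $L^2/(2\mu)$. We write $e(n,N)\,L^2/(2\mu)$ for the infimum of the errors of all formulas with at most $N$ points.

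Our first result is

$$e(n,N)\ge1-\frac4n\ln(2N^2).\tag{2}$$

Thus a stencil with $\exp(o(n))$ points is, in the worst case, asymptotically no better than returning zero. With different constants, this remains true for a single pair of functions that does not depend on the step size. We then treat stencils of all sizes. There is an absolute constant $c>0$ such that

$$c\,(\ln n)^{-32}N^{-390/n}\le e(n,N)\le N^{-c/n}\quad\text{for all }n\ge2,\ N\ge n^2.\tag{3}$$

Finally, a simple linear formula attains the order $N^{-4/(n-1)}$ for fixed $n\ge2$. For $n=2$ it is optimal up to a factor $O(\ln^2N)$.

The closest earlier work is that of Khan and Yuan [10]. For $n=2$ they construct a subgradient from four directional derivatives, so that central differences converge to a subgradient for each fixed function. They also show that this construction fails in higher dimensions. By (3), the planar convergence is not uniform on $\mathcal F$. Theorem 2 below shows that in high dimension no subexponential set of directions and no rule can replace their construction.

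Lee, Sidford and Vempala [11] obtain accurate approximate subgradients from $2n$ randomly placed points. Hence it is essential in (2) that the stencil is not random. Exponential lower bounds are known for integrating and approximating convex functions [6], but these tasks require global information. For minimization with adaptively chosen exact values, nearly quadratic lower bounds are proved in [9, 14]. Our proofs share with Kerger's [9] the idea of keeping many uncertainty sets large and finding a direction in which they are simultaneously wide. We know of no earlier superpolynomial lower bound for arbitrary difference formulas.

Section 2 translates the problem into one about a partition of the space of slopes. The bound (2) is proved in Section 3, and the lower bound in (3) in Section 4. Section 5 contains the formulas that give the upper bounds. In Section 6 we deduce the number of evaluations needed for a prescribed accuracy.

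## 2. Stencils and cells

Replacing $f$ by $z\mapsto(\mu/L^2)f(x+Lz/\mu)$, we assume from now on that

$$x=0,\qquad\mu=L=1.$$

Then $e(n,N)$ is twice the optimal error. The values of $f$ and of $\varphi$ on a stencil determine each other.

We denote the closed unit ball of $\mathbb R^k$ by $B^k$, put $B=B^n$, and let $\sigma$ be the uniform probability measure on $B$. Every subset of a $k$-dimensional ball of radius $R$ contains a $\theta R$-net of at most $(1+2/\theta)^k$ points [13].

Upper bounds will be derived from the following lemma, which combines two observations of [7].

**Lemma 1.** *Let $f\in\mathcal F$, and let $p$ be an average of subgradients of $\varphi$ at points of norm at most $h$. If $\|g-p\|\le\kappa$, then $g\in\partial_\varepsilon f(0)$ with $\varepsilon=\kappa^2/2+2h$.*

**Proof:** For $q\in\partial\varphi(y)$ with $\|y\|\le h$ we have

$$\varphi(z)\ge\varphi(y)+q^T(z-y)\ge\varphi(0)+q^Tz-2h.$$

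By averaging, $q$ may be replaced by $p$ in the last expression. Hence

$$f(z)-f(0)-g^Tz\ge\tfrac12\|z\|^2-\kappa\|z\|-2h\ge-\kappa^2/2-2h.\qquad\square$$

For $\beta>0$ we call a stencil *$\beta$-ambiguous* if there are a unit vector $u$ and convex 1-Lipschitz functions $\varphi^+,\varphi^-$ that coincide on the stencil and satisfy

$$\varphi^\pm(\mp tu)\le\varphi^\pm(0)-\beta t\quad\text{for all }t\ge0.\tag{4}$$

This property passes to subsets. In proving lower bounds we may therefore assume that the stencil has exactly $N$ distinct points.

For a data vector $b\in\mathbb R^N$, the *cell* of $x_i$ is

$$C_i(b)=\{g\in\mathbb R^n\mid b_i+g^T(x_j-x_i)\le b_j\ \text{ for all }j\}.$$

It consists of the slopes at $x_i$ that are compatible with the data.

**Lemma 2.** *(a) If (4) holds, then the functions $f^\pm=\varphi^\pm+\frac12\|\cdot\|^2$ have no common $\varepsilon$-subgradient at $0$ for $\varepsilon<\beta^2/2$. Hence every formula on a $\beta$-ambiguous stencil has error at least $\beta^2/2$.*

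*(b) Suppose there are $b\in\mathbb R^N$, $u\in B$ and $g_i^\pm\in C_i(b)\cap B$ with $\pm u^Tg_i^\pm\ge\beta>0$ for all $i$. Then the stencil is $\beta$-ambiguous.*

**Proof:** (a) Given $g$, choose the sign for which $\pm g^Tu\le0$. At $z=\mp\beta u$ we get

$$f^\pm(z)-f^\pm(0)-g^Tz\le-\beta^2+\beta^2/2.$$

If $f^+$ and $f^-$ coincide on the stencil, a formula returns the same $g$ for both.

(b) Normalizing $u$ preserves the hypothesis. The functions

$$\varphi^\pm(z)=\max_i\{b_i+(g_i^\pm)^T(z-x_i)\}\tag{5}$$

are convex and 1-Lipschitz, take the value $b_j$ at $x_j$, and satisfy (4). □

We shall choose data that give all cells the same volume. Their existence is a classical fact about power diagrams [3], and we include the short proof.

**Lemma 3.** *For any distinct $x_1,\dots,x_N\in\mathbb R^n$ there is $b$ with $\sigma(C_i(b))=1/N$ for all $i$.*

**Proof:** Consider the continuous function

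$$H(b)=\int\max_i\{g^Tx_i-b_i\}\,d\sigma(g)+\frac1N\sum_ib_i.$$

It is unchanged if the same constant is added to all $b_i$. If $\min_ib_i=0$, then $H(b)\ge\frac1N\sum_ib_i-\max_i\|x_i\|$. Thus $H$ has a minimizer. The index $i$ attains the maximum in the integrand exactly on $C_i(b)$, and ties occur on a null set. Therefore $\partial H/\partial b_i=1/N-\sigma(C_i(b))$, and this vanishes at a minimizer. □

## 3. Stencils of subexponential size

A subset of $B$ that is not exponentially small reaches far out in almost every direction. The following version of this fact uses the argument of [1].

**Lemma 4.** *Let $Y\subset B$ be compact with $\sigma(Y)=1/N$, let $0<\beta<1$, and put $U=\{u\in B\mid u^Tg\le\beta\text{ for all }g\in Y\}$. Then*

$$\sigma(U)\le N\Big(\frac{1+\beta}2\Big)^n.$$

**Proof:** For $g\in Y$ and $u\in U$ we have $\|(g+u)/2\|^2\le(1+\beta)/2$. The Brunn–Minkowski inequality gives

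$$\sigma(Y)\sigma(U)\le\sigma\big(\tfrac12(Y+U)\big)^2\le\Big(\frac{1+\beta}2\Big)^n.\qquad\square$$

**Theorem 1.** *Put $\beta_0=2(2N^2)^{-1/n}-1$. Every stencil of $N$ points in $\mathbb R^n$ is $\beta$-ambiguous whenever $0<\beta<\beta_0$. Consequently,*

$$e(n,N)\ge\max\{\beta_0,0\}^2\ge1-\frac4n\ln(2N^2).$$

**Proof:** Take $b$ from Lemma 3, and let $U_i$ be the set of Lemma 4 for $Y=C_i(b)\cap B$. The $2N$ sets $\pm U_i$ have total measure at most $2N^2((1+\beta)/2)^n<1$. Choose $u\in B$ outside all of them. Then each $C_i(b)\cap B$ contains vectors $g_i^\pm$ with $\pm u^Tg_i^\pm>\beta$, and Lemma 2 applies. The last inequality follows from $\beta_0\ge1-\frac2n\ln(2N^2)$. □

*Remark 1.* The functions $f^\pm$ obtained from (5) have the composite form considered in [7]. The outer function is a maximum and the components of $v$ are quadratics. Central differences of $v$ would give an exact subgradient from $2n+1$ evaluations of $v$.

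*Remark 2.* Suppose the formula is linear in the data and exact for linear functions, and let $g$ be its output for $f^\pm$. For the tilted functions $f^\pm(z)-g^Tz$ it returns zero. Started at the origin, the method of [7] then meets its stopping test at once. For one of the two tilted functions the optimality gap there is at least $\beta^2/2$.

The functions in Theorem 1 depend on the step size. One might therefore still hope for convergence when the function is fixed and the stencil shrinks. The next result rules this out for subexponential stencils.

**Theorem 2.** *Let $d_1,\dots,d_N\in\mathbb R^n$, and assume that $\lambda:=\frac1n\ln(4N^2)<1/109$. Then there are $f^+,f^-\in\mathcal F$ that coincide on all rays $\{hd_i\mid h\ge0\}$ and have no common $\varepsilon$-subgradient at $0$ for $\varepsilon<(1-109\lambda)/2$.*

**Proof:** Choose $N$ distinct unit vectors $x_i$ whose rays contain all $d_i$. Define $b$ and $U_i$ as in the preceding proof, with $\beta=2\exp(-\lambda)-1\ge1-2\lambda$. The sets $\pm U_i$ have total measure at most $1/2$.

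Each cap $\{u\in B\mid\pm u^Tx_i>\sqrt\lambda\}$ lies in a half-ball of radius $\sqrt{1-\lambda}$. These caps have total measure at most $N(1-\lambda)^{n/2}<1/2$. We thus find $u\in B$ and $g_i^\pm\in C_i(b)\cap B$ with

$$\pm u^Tg_i^\pm\ge1-2\lambda,\qquad|u^Tx_i|\le\sqrt\lambda\quad\text{for all }i.$$

It follows that $\|g_i^\pm\mp u\|\le2\sqrt\lambda$, and so $|(g_i^\pm)^Tx_j|\le3\sqrt\lambda$ for all $i,j$. The inequalities defining the cells now give $|b_i-b_j|\le6\sqrt\lambda$. After adding a constant to all $b_i$, we may assume that $3\sqrt\lambda\le b_i\le9\sqrt\lambda$. Put

$$a_i^\pm=b_i-(g_i^\pm)^Tx_i\in[0,12\sqrt\lambda],\qquad p_i^\pm=g_i^\pm+a_i^\pm x_i.$$

Then $(p_i^\pm)^Tx_j\le(g_i^\pm)^Tx_j+a_i^\pm\le b_j$, with equality for $j=i$. Moreover,

$$\|p_i^\pm\|^2\le1+b_i^2\le1+81\lambda,\qquad\pm u^Tp_i^\pm\ge1-14\lambda.$$

The functions $\varphi^\pm(z)=(1+81\lambda)^{-1/2}\max_i(p_i^\pm)^Tz$ are therefore convex and 1-Lipschitz. They coincide at the $x_j$, and by homogeneity on the rays. They satisfy (4) along $u/\|u\|$ with a constant whose square is $(1-14\lambda)^2/(1+81\lambda)\ge1-109\lambda$. Lemma 2(a) completes the proof. □

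## 4. Stencils of arbitrary size

Theorem 1 says nothing once $N\ge2^{n/2}$. Cells that fill the ball may then be too small to cross a common hyperplane. We shall instead make all cells meet a subspace, and show that they extend to both sides of it in a common direction. Low dimensions are treated first.

### 4.1. A planar bound

**Lemma 5.** *For $n,N\ge2$, every stencil of $N$ points in $\mathbb R^n$ is $(5N^2\ln N)^{-1}$-ambiguous.*

**Proof:** By using functions of the first two coordinates, we may assume that $n=2$. Let $(u,u')$ be a uniformly rotated orthonormal basis, and put $t_i=u^Tx_i$ and $s_i=u'^Tx_i$. Each slope $m_{ij}=(t_j-t_i)/(s_j-s_i)$, $i<j$, has the standard Cauchy distribution.

The probability that some $|m_{ij}|$ exceeds $N^2$ is at most $1/\pi$. Also,

$$\mathbb E\sum_{i<j}|m_{ij}|\,\mathbf 1_{\{|m_{ij}|\le N^2\}}\le\frac{N^2}{2\pi}\ln(1+N^4)\le N^2\ln N.$$

By Markov's inequality there is a basis with $\sum_{i<j}|m_{ij}|\le\Lambda:=2N^2\ln N$.

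Number the points so that $s_1<\dots<s_N$. The function

$$\chi(s)=t_1+\sum_{i<N}m_{i,i+1}\big((s-s_i)_+-(s-s_{i+1})_+\big)$$

satisfies $\chi(s_i)=t_i$. Sorting its terms by sign, we write $\chi=\chi^--\chi^+$ with convex $\Lambda$-Lipschitz functions $\chi^\pm$. Then

$$\varphi^\pm(z)=\frac{2\chi^\pm(u'^Tz)\pm u^Tz}{2\Lambda+1}$$

are convex and 1-Lipschitz and coincide on the stencil. They satisfy (4) with $\beta=(2\Lambda+1)^{-1}\ge(5N^2\ln N)^{-1}$. □

*Remark 3.* Letting $t\to\infty$ in (4) shows that $\varphi^+$ and $\varphi^-$ have no common $\varepsilon$-subgradient for any finite $\varepsilon$. Without the quadratic term, every difference formula in dimension $n\ge2$ has infinite error.

### 4.2. Auxiliary results

Below, $G$ denotes a standard Gaussian vector in the space under consideration, and $\|\cdot\|_F$ is the Frobenius norm. For a measurable set $K$ in a $k$-dimensional Euclidean space, let $r(K)=(\operatorname{vol}K/\operatorname{vol}B^k)^{1/k}$. The Gaussian density is at most $(2\pi)^{-k/2}$, and $\operatorname{vol}B^k\le(2\pi\mathrm e/k)^{k/2}$. Hence

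$$\mathbb P(G\in K)\le\big(r(K)\sqrt{\mathrm e/k}\big)^k.\tag{6}$$

For a convex body $K=-K$, we denote its gauge by $\|\cdot\|_K$ and its polar by $K^\circ$. We use three known theorems.

**(F1)** The Blaschke–Santaló inequality [2]: $r(K)\,r(K^\circ)\le1$.

**(F2)** The Sudakov–Fernique inequality [13]: if two finite families of vectors satisfy $\|a_j-a_l\|\le\|a'_j-a'_l\|$ for all $j,l$, then $\mathbb E\max_jG^Ta_j\le\mathbb E\max_jG^Ta'_j$.

**(F3)** There is an absolute constant $C_0\ge1$ such that, for every convex body $K=-K\subset\mathbb R^m$ with $m\ge2$, some invertible matrix $T$ satisfies

$$\mathbb E\|TG\|_K\le\sqrt m,\qquad|\det T|^{1/m}\ge\frac{r(K)}{C_0\ln m}.$$

Statement (F3) is a form of the $MM^*$-estimate of Figiel, Tomczak-Jaegermann and Pisier [2, Chapter 6]. That estimate provides $T$ such that the gauge of $T^{-1}K$ has spherical mean $1$ and its support function has spherical mean at most $C_0\ln m$. By Urysohn's inequality, the latter mean is at least $r(T^{-1}K)$.

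For the next two lemmas let $n\ge32$ and $N\ge2$, and put

$$d=\lfloor n/32\rfloor,\qquad m=16d,\qquad\theta=10^{-3}N^{-2/d},\qquad s=(3C_0\ln n)^{-16}N^{-1/d}.$$

Then $d\ge n/64$ and $n/4\le m\le n/2$. A *stencil subspace* is the span of at most $8d$ differences $x_j-x_i$ with a common index $i$. There are at most $N^{8d+1}$ such subspaces.

**Lemma 6.** *There is an $m\times n$ matrix $A$ with $\|A\|\le9$ such that the points $Ax_i$ are distinct and no stencil subspace contains a $d$-dimensional subspace on which $\|Aw\|\le\theta\|w\|$.*

**Proof:** Let the entries of $A$ be independent centered Gaussians of variance $1/m$. Almost surely the $Ax_i$ are distinct. Since $\mathbb E\|A\|\le1+\sqrt{n/m}\le3$ (see [13]), we have $\|A\|\le9$ with probability at least $2/3$.

Fix a stencil subspace. The $n\times d$ matrices with orthonormal columns in this subspace have Frobenius norm $\sqrt d$ and lie in a space of dimension at most $8d^2$. Choose among them a $\theta\sqrt d$-net of at most $(3/\theta)^{8d^2}$ elements.

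If $\|A\|\le9$ and the subspace violates the assertion, then some element $U$ of the net satisfies $\|AU\|_F\le10\theta\sqrt d$. For fixed $U$, the matrix $\sqrt m\,AU$ is a standard Gaussian vector of dimension $16d^2$. By (6), this event has probability at most $(17\theta)^{16d^2}$. The sum over all subspaces and net elements is at most

$$N^{8d+1}(867\,\theta)^{8d^2}\le0.867^8<1/3.$$

Hence a suitable $A$ exists. □

### 4.3. The general lower bound

Fix $A$ as in Lemma 6. Lemma 3, applied to the points $Ax_i\in\mathbb R^m$, gives data $b$ for which every set

$$Y_i=\{y\in B^m\mid A^Ty\in C_i(b)\}$$

has volume $\operatorname{vol}(B^m)/N$. The main step is to show that the cells are also large in directions belonging to $\ker A$. This is not automatic, because $b$ depends on $A$ and a cell may be very thin in some directions.

**Lemma 7.** *For each $i$ there are $y_i\in B^m$, a subspace $Z_i\subset\ker A$ of dimension at least $3n/8$, and a convex body $K_i=-K_i$ in $Z_i$ such that*

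$$K_i\subset B,\qquad A^Ty_i+K_i\subset C_i(b),\qquad r(K_i)\ge s\theta/100.$$

**Proof:** We fix $i$ and proceed in four steps.

i. *Centering.* As in [12], we use the identity

$$\int\operatorname{vol}\big(Y_i\cap(2y-Y_i)\big)\,dy=2^{-m}(\operatorname{vol}Y_i)^2.$$

The integrand vanishes outside $Y_i$. Hence there is $y_i\in Y_i$ such that $K=(Y_i-y_i)\cap(y_i-Y_i)$ satisfies $r(K)\ge\frac12N^{-1/m}$. Clearly $K=-K\subset B^m$.

For $j\ne i$ consider the linearization error

$$\alpha_j=b_j-b_i-y_i^TA(x_j-x_i).$$

We have $|y^TA(x_j-x_i)|\le\alpha_j$ for all $y\in K$. Since $K$ has interior points and $Ax_j\ne Ax_i$, it follows that $\alpha_j>0$. Put $v_j=(x_j-x_i)/\alpha_j$ and $v_i=0$. Then

$$|y^TAv_j|\le\|y\|_K\quad\text{for all }y\in\mathbb R^m\text{ and all }j,\tag{7}$$

$$A^Ty_i+p\in C_i(b)\iff p^Tv_j\le1\ \text{ for all }j.\tag{8}$$

ii. *Discarding the thin directions of $K$.* Take $T$ from (F3), with singular values $\tau_1\ge\dots\ge\tau_m$. Jensen's inequality and $K\subset B^m$ give

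$$\sqrt{2/\pi}\,\|T\|_F\le\mathbb E\|TG\|\le\sqrt m.$$

Thus $\|T\|_F^2\le2(m-d)$, and the arithmetic-geometric mean inequality yields $\tau_1\cdots\tau_{m-d}\le2^{m/2}$. Consequently $|\det T|\le2^{m/2}\tau_{m-d}^d$, and

$$\tau_{m-d}\ge\Big(\frac{r(K)}{\sqrt2\,C_0\ln m}\Big)^{16}\ge s.$$

Let $P$ be the orthogonal projection onto the span of the first $m-d$ left singular vectors of $T$. Since $TT^T\succeq s^2P$, the vector $TG$ is distributed as $sPG$ plus an independent centered Gaussian. By Jensen's inequality, $\mathbb E\|PG\|_K\le\sqrt m/s$.

Define the injective linear map $Mw=(PAw,\eta w)$, where $\eta>0$. For sufficiently small $\eta$, (7) gives

$$\mathbb E\max_jG^TMv_j\le2\sqrt m/s.\tag{9}$$

iii. *Comparison of distances.* We claim that there is a subspace $S\subset\mathbb R^n$ of dimension at most $4d$ with

$$\operatorname{dist}(v_j-v_l,S)\le\frac2\theta\|M(v_j-v_l)\|\quad\text{for all }j,l.\tag{10}$$

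Let $\mathcal W$ be the finite set of vectors $w/\|Mw\|$ with $w=v_j-v_l\ne0$. If its span has dimension less than $4d$, take this span for $S$. Otherwise choose $w_1,\dots,w_{4d}\in\mathcal W$ spanning a parallelepiped of maximal $4d$-dimensional volume, and let $S$ be their span. Note that $S$ lies in a stencil subspace.

Suppose that some $w\in\mathcal W$ has distance greater than $2/\theta$ from $S$. Replacing $w_l$ by $w$ cannot increase the volume. Hence each $w_l$ has distance greater than $2/\theta$ from the span of the other selected vectors.

Write $W=(w_1,\dots,w_{4d})=UR$, where $U$ has orthonormal columns and $R$ is square. The lengths of the rows of $R^{-1}$ are the reciprocals of the distances just considered. The sum of the singular values of $MU=(MW)R^{-1}$ is therefore at most

$$\|MW\|_F\,\|R^{-1}\|_F\le\sqrt{4d}\cdot\sqrt{4d}\,\frac\theta2=2d\,\theta.$$

At least $2d$ of these $4d$ singular values are at most $\theta$. So $\|PAw\|\le\theta\|w\|$ on a $2d$-dimensional subspace of $S$. As $(I-P)A$ has rank at most $d$, we have $PAw=Aw$ on a $d$-dimensional subspace of it. This contradicts Lemma 6 and proves (10).

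iv. *Construction of $K_i$.* Put $Z_i=S^\perp\cap\ker A$ and $k=\dim Z_i$. Then $k\ge n-20d\ge3n/8$. Define

$$K_i=\{p\in Z_i\cap B\mid|p^Tv_j|\le1\ \text{ for all }j\}.$$

By (8), $A^Ty_i+K_i\subset C_i(b)$.

Let $G$ be standard Gaussian in $Z_i$. By (10), we can apply (F2) to the projections of the $v_j$ onto $Z_i$ and the vectors $(2/\theta)Mv_j$. With (9), this gives $\mathbb E\max_jG^Tv_j\le4\sqrt m/(s\theta)$. Since $v_i=0$ and $G$ is symmetric,

$$\mathbb E\|G\|_{K_i}\le\sqrt k+\frac{8\sqrt m}{s\theta}\le\frac{7\sqrt n}{s\theta}.$$

Thus $G\in14\sqrt n\,(s\theta)^{-1}K_i$ with probability at least $1/2$. From (6) and $\sqrt{\mathrm en/k}<3$ we obtain $42\,r(K_i)/(s\theta)\ge1/2$, which proves the lemma. □

**Theorem 3.** *There is an absolute constant $c_1>0$ such that, for $n\ge2$, every stencil of $N$ points in $\mathbb R^n$ is $\beta$-ambiguous with $\beta=c_1(\ln n)^{-16}N^{-195/n}$. Hence*

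$$e(n,N)\ge c_1^2(\ln n)^{-32}N^{-390/n}.$$

**Proof:** We take $c_1\le(\ln2)^{16}/5$. A single point is 1-ambiguous, as affine functions show, so let $N\ge2$. For $n<32$ the assertion follows from Lemma 5.

For $n\ge32$, use Lemma 7 and put $\rho=s\theta/100$ and $\tau=\rho\sqrt n\,N^{-3/n}/6$. Let $G$ be standard Gaussian in $\ker A$. The inequality $\max_{p\in K_i}p^TG\le\tau$ means that the projection of $G$ onto $Z_i$ belongs to $\tau K_i^\circ$. By (F1) and (6), with $k=\dim Z_i\ge3n/8$, its probability is at most

$$\Big(\frac\tau\rho\sqrt{\mathrm e/k}\Big)^k\le\big(\tfrac12N^{-3/n}\big)^k\le\frac{2^{-12}}N.$$

Moreover, $\mathbb P(\|G\|>2\sqrt n)\le1/4$. Hence there are a unit vector $u\in\ker A$ and points $p_i\in K_i$ with

$$u^Tp_i\ge\rho N^{-3/n}/12\quad\text{for all }i.$$

The vectors $g_i^\pm=(A^Ty_i\pm p_i)/10$ belong to $C_i(b/10)\cap B$. Since $Au=0$, they satisfy $\pm u^Tg_i^\pm\ge\rho N^{-3/n}/120$. This number is an absolute constant times $(\ln n)^{-16}N^{-3/d-3/n}$, and $3/d\le192/n$. Lemma 2 completes the proof. □

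## 5. Formulas and their errors

We give three formulas. Each has a step size $h$, whose contribution to the error tends to zero with $h$, uniformly on $\mathcal F$. The first uses the familiar device of touching a graph from above by a paraboloid.

**Lemma 8.** *If $0<\kappa\le1$ and $N\ge\lfloor(1+2/\kappa)^n\rfloor$, then $e(n,N)\le\kappa^2$.*

**Proof:** Let $Z\subset B$ be a $\kappa$-net of $B$ with at most $N$ points. Use the stencil $hZ$, and return a point $g\in Z$ that maximizes

$$\Psi(z)=\varphi(hz)/h-\|z\|^2/2$$

over $Z$. For $p\in\partial\varphi(hz)$, the subgradient inequality gives

$$\Psi(z')\ge\Psi(z)+\tfrac12\|p-z\|^2-\tfrac12\|p-z'\|^2\quad\text{for all }z'.\tag{11}$$

Let $z^*$ maximize $\Psi$ over $\mathbb R^n$. Taking $z=z^*$ and $z'=p$ shows that $\partial\varphi(hz^*)=\{z^*\}$, so $z^*\in B$. Taking for $z'$ a net point nearest to $z^*$ then gives $\Psi(g)\ge\Psi(z^*)-\kappa^2/2$. Finally, (11) with $z=g$ and $z'=p\in\partial\varphi(hg)$ yields $\|p-g\|\le\kappa$. Apply Lemma 1 and let $h\to0$. □

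The second formula is meant for smaller stencils.

**Lemma 9.** *Let $1\le k\le n$ be an integer. If $N\ge1+5^kn$, or if $k=1$ and $N\ge n+1$, then $e(n,N)\le1-2^{-13}k/n$.*

**Proof:** Split the coordinates into $J=\lceil n/k\rceil$ blocks of size at most $k$. In each block choose a set $D$ of at most $5^k$ unit vectors such that $\|y\|\le2\max_{v\in D}|y^Tv|$ for all $y$ in the block. A $\frac12$-net of the sphere will do, and for $k=1$ a single vector suffices. The stencil consists of $0$ and all points $hv$.

In each block, choose $y$ to minimize

$$\max_{v\in D}\big|y^Tv-(\varphi(hv)-\varphi(0))/h\big|,$$

and assemble these vectors into $\hat g\in\mathbb R^n$. Let $\bar g$ be the projection of $\hat g$ onto $B$. We return $g=\eta\bar g/4$, where $\eta=2^{-10}/J$.

Choose $p\in\partial\varphi(0)$ and $p_v\in\partial\varphi(hv)$ for all $v$. Let $\Gamma\subset B$ be the convex hull of these vectors, and let $\Delta$ be its diameter. Each difference quotient lies between $p^Tv$ and $p_v^Tv$. The minimum in each block is thus at most $\Delta$, and $|(\hat g-p)^Tv|\le2\Delta$ for all $v$. Hence

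$$\|\hat g-p\|\le4\Delta\sqrt J.\tag{12}$$

If some element of $\Gamma$ has squared norm at most $1-\eta$, its distance from $g$ is at most $1-\eta/4$. Otherwise the parallelogram identity gives $\Delta\le2\sqrt\eta$. Then $\|\bar g-p\|\le1/4$ by (12), and

$$\|g-p\|\le(1-\eta/4)\|p\|+(\eta/4)\|\bar g-p\|\le1-3\eta/16.$$

In both cases Lemma 1 applies with $\kappa=1-3\eta/16$. Since $J\le2n/k$, we have $\kappa^2\le1-\eta/4\le1-2^{-13}k/n$. □

The third formula is linear and needs neither $\mu$ nor $L$. It applies the midpoint rule to the gradient of a Steklov average; see [4] for such averages and [8] for cubature of convex functions.

**Lemma 10.** *For every integer $q\ge1$ we have $e(n,2nq^{n-1})\le n(n-1)^2/(16q^4)$.*

**Proof:** For each $j$, divide the section $\{z\in[-h,h]^n\mid z_j=0\}$ into $q^{n-1}$ equal cubes. Let $g_j$ be the mean, over their centers $y$, of

$$\frac{f(y+h\mathbf e_j)-f(y-h\mathbf e_j)}{2h},$$

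where $\mathbf e_j$ is the $j$th unit vector. The quadratic part of $f$ cancels. If the mean is taken over the whole section instead, the result is the $j$th component of the mean $p$ of $\nabla\varphi$ over $[-h,h]^n$.

For a convex function on an interval of length $\ell$, the mean exceeds the midpoint value by at most $\ell/8$ times the increase of the slope. Hence the composite midpoint rule with $q$ nodes underestimates the mean of a convex 1-Lipschitz function on $[-h,h]$ by an amount in $[0,h/(2q^2)]$. Applying this to one coordinate after another on two opposite faces gives $|g_j-p_j|\le(n-1)/(4q^2)$. Now use Lemma 1 with radius $h\sqrt n$, and let $h\to0$. □

**Theorem 4.** *(a) For $n\ge2$ and $N\ge n^2$ we have $e(n,N)\le N^{-c/n}$ with $c=2^{-17}$.*

*(b) For $N\ge4$,*

$$\frac1{25N^4\ln^2N}\le e(2,N)\le\frac{512}{N^4}.$$

**Proof:** (a) If $N\ge9^n$, Lemma 8 with $\kappa=3N^{-1/n}$ gives $e(n,N)\le N^{-1/n}$. Otherwise put $k=\max\{1,\lfloor\frac18\ln N\rfloor\}$, so that $\frac1{16}\ln N\le k\le n$. If $k=1$, we have $N\ge n+1$. If $k\ge2$, then $\ln N\ge16$ and $1+5^kn\le2N^{0.71}\le N$. In either case Lemma 9 gives

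$$e(n,N)\le1-\frac{c\ln N}n\le N^{-c/n}.$$

(b) The lower bound follows from Lemmas 2 and 5. For the upper bound use Lemma 10 with $q=\lfloor N/4\rfloor\ge N/8$. □

Theorems 3 and 4(a) together establish (3).

## 6. Number of function evaluations

For $0<\delta<1$, let $N(n,\delta)$ be the least $N$ with $e(n,N)\le\delta$. In the original scaling, $\delta$ corresponds to $\varepsilon=\delta L^2/(2\mu)$.

**Theorem 5.** *Let $n\ge2$, and let $c_1$ be the constant of Theorem 3.*

*(a) For all $0<\delta<1$,*

$$\frac1{\sqrt2}\Big(\frac2{1+\sqrt\delta}\Big)^{n/2}\le N(n,\delta)\le\Big(1+\frac2{\sqrt\delta}\Big)^n.$$

*(b) If $\delta\le c_1^4(\ln n)^{-64}$, then $\delta^{-n/780}\le N(n,\delta)\le\delta^{-n}$.*

**Proof:** Part (a) restates Theorem 1 and Lemma 8. Under the hypothesis of (b), Theorem 3 gives $e(n,N)\ge\sqrt\delta\,N^{-390/n}$, which implies the lower bound. The choice of $c_1$ ensures $\delta\le1/9$, so the upper bound follows from (a). □

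For example, in dimension $n=500$ a fixed stencil needs more than $10^{17}$ points to halve the worst-case error of the formula $\Phi\equiv0$.

*Remark 4.* Small kinks suffice to cause this effect. Suppose $n\ge8\ln(2N^2)$, and take $\beta^2=1-\frac4n\ln(2N^2)$ in Theorem 1. The slopes of each function in (5) then lie in a cap of diameter at most $4(\ln(2N^2)/n)^{1/2}$, while the error is at least $1/4$. After rescaling, every formula has error at least

$$\frac n{64\ln(2N^2)}\cdot\frac{\Delta^2}\mu$$

on some function for which any two subgradients of $\varphi$ differ by at most $\Delta$. For $N\ge n^2$ this order is sharp. Indeed, by (12), the vector $\hat g$ with $k$ chosen as in Theorem 4 has error $O(n\Delta^2/(\mu\ln N))$ on such functions as $h\to0$.

Two gaps remain. We do not know whether the power of $\ln n$ in Theorem 3 can be removed. For fixed $n\ge3$, the exponent of $N$ in $e(n,N)$ is determined here only up to an absolute factor, and it is open whether the exponent $4/(n-1)$ of Lemma 10 is optimal.
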